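\documentclass{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}

\title{Tolerant Robust Learning Needs Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Pathak and Urner gave two algorithms for adversarially robust learning with tolerance $\gamma$ in dimension $d$. The first perturbs the data once, calls a non-robust learner and smooths its output, at an overhead of $(1+1/\gamma)^{O(d)}$. The second avoids this overhead with roughly $d\log(1/\gamma)$ rounds of boosting. We show that this trade-off is forced on every learner that accesses its data through statistical queries or under local differential privacy.

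For every $T$ up to order $d\log(1/\gamma)$, we construct a class in Euclidean space with VC-dimension at most $6$. Without robustness, it can be learned in one round at a cost independent of $d$ and $\gamma$. Learning it tolerantly in $T$ rounds costs $(1/\gamma)^{\Theta(d/T)}$, up to factors polynomial in $T$. The lower bound applies to improper learners that know the class and have unlimited computation. The upper bound comes from a reduction that works for every class. It follows that order $\Lambda/\log\Lambda$ rounds, where $\Lambda=d\log(1/\gamma)$, are necessary and sufficient in general to make a one-round learner robust at polynomial cost. For a single round, we prove an exponential lower bound in every norm.
\end{abstract}

\section{Introduction}

Two recipes for training robust classifiers are in common use. One adds random noise to the training points and smooths the classifier learned from them. The other works in rounds: it finds the perturbations on which the current model errs, trains on those, and repeats. The first is simpler, since the treatment of each training point is fixed before anything has been learned.

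\citet{APU23} analyzed a version of each recipe in the \emph{tolerant} model, where the learner must be robust at radius $r$ and competes with hypotheses that are robust at radius $(1+\gamma)r$. In dimension $d$, their perturb-and-smooth algorithm (TPaS) multiplies the sample complexity of non-robust learning by $(1+1/\gamma)^{O(d)}$. Their boosting-based algorithm pays only about $d\log(1+1/\gamma)$, which is its number of rounds. We ask whether a learner can have few rounds and a small overhead at the same time.

{\bf Restricted access to the data.}
A learner that holds the whole sample has no need for rounds. It is now known that such a learner also needs no extra samples: robust learning has the same worst-case sample complexity as ordinary PAC-learning \citep{M26,HS26}. The question therefore concerns learners with restricted access, and we study two standard kinds. A \emph{statistical query} learner sees only approximate averages over the data. A \emph{locally private} learner sees only randomized messages from the owners of the examples. In both cases adaptivity is a resource. For instance, one full-batch gradient step of adversarial training, computed to finite precision, is one round of statistical queries. TPaS fits both models: it processes each example separately, so it turns a one-round learner into a one-round robust learner.

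{\bf Robustness creates a need for rounds.}
Some classes need interaction even without an adversary. To isolate the effect of robustness, we consider classes that have a cheap one-round learner for \emph{every} realizable distribution. We show that robust learning of such a class can still require nearly as many rounds as boosting uses. No choice of noise, smoothing rule or class-specific algorithm avoids this.

\section{Our results}

The \emph{cost} of a statistical query learner is $q/\tau^2$, where $q$ is the number of queries and $\tau$ their precision. The cost of an $\alpha$-private learner with $m$ examples is $\alpha^2m$. All results hold in both models, in the realizable setting. We start with a reduction that interpolates between the two algorithms of \citet{APU23}.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
In doubling dimension $d$, any class can be learned tolerantly to error $\varepsilon$ in $T$ rounds, by running a one-round non-robust learner with error $\Omega\big(\varepsilon(1+1/\gamma)^{-O(d/T)}\big)$ in each round.
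\end{theorem}

Our main result is that the exponent $d/T$ is optimal up to a constant factor.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}]
Consider Euclidean perturbations in $\reals^d$ with $d\ge4$ and $\gamma\le1/100$. For every $T$ up to order $d\log(1/\gamma)$, there is a class of VC-dimension at most $6$ with a one-round non-robust learner of cost $\mathrm{poly}(T/\varepsilon)$, for which every $T$-round tolerant learner with error $1/4$ has cost $\Omega\big((1/\gamma)^{\Omega(d/T)}/T\big)$.
\end{theorem}

At $T=1$, this says that the overhead of TPaS has the best possible form among one-round learners. At the other end, the $d\log(1/\gamma)$ rounds of boosting can be reduced by a logarithmic factor, and no further, while keeping the cost polynomial. For $\ell_\infty$ perturbations and any fixed $\gamma<1$ we obtain the analogous bound $2^{\Theta(d/T)}$, already on $[0,1]^d$ with $r=1/16$. For one round, the choice of norm does not matter.

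\begin{theorem}[Informal version of Theorem~\ref{thm:norm}]
Fix $\gamma<\sqrt2-1$. For every norm on $\reals^d$ there is a class with one-round non-robust cost $\mathrm{poly}(1/\varepsilon)$ and one-round tolerant cost $2^{\Omega(d)}$.
\end{theorem}

\section{Related work}

Tolerant learning was developed further by \citet{BHKYC23} and \citet{APU25}, who obtained simpler learners based on robust empirical risk minimization. \citet{M26} and \citet{HS26} then removed the dependence on $d$ and $\gamma$ from the sample complexity. Their learners run robust empirical risk minimization on subsamples, so they read the examples directly.

\citet{APU23} asked whether tolerance allows better reductions to non-robust learning. The known lower bounds for such reductions hide part of the problem from the learner. \citet{MHS20} show that $\Omega(\log k)$ calls to a non-robust learner can be needed for perturbation sets of size $k$, and \citet{M26} bounds the number of calls to a robust risk minimizer. In both, the class is unknown and the perturbation sets are abstract. \citet{BHKYC23} prove an exponential bound on calls to a sampling oracle for unknown perturbation sets. The lower bound for parallel boosting of \citet{KL24} is also a black-box result. In our setting the class and the norm are known, and only the distribution is hidden.

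The closest results combine robustness with restricted access. \citet{BLPR19} give a family of distributions that is easy to classify but needs exponentially many statistical queries to classify robustly. There, non-robust learning is only required to be easy on that family. Theorem~\ref{thm:upper} rules out such a separation in the tolerant setting when non-robust learning is easy on all distributions and rounds are unlimited. \citet{GKMN21} show that, under central differential privacy, robustness introduces a polynomial dependence on the dimension for large-margin halfspaces. Neither work concerns rounds.

Without robustness, interaction is known to help in local and statistical query learning \citep{KLNRS11,DF19,DF20}. Our hard distributions are a form of pointer chasing \citep{NW93}. This problem was used by \citet{JMR20} to separate numbers of rounds in local privacy, with improved bounds by \citet{MYZ24}. Those bounds are for protocols in which each user speaks once. Ours allows every user to speak in every round, as in the fully interactive model of \citet{JMNR19}. The main new step is to place pointer chasing inside the robust loss while keeping it out of the binary loss under every distribution.

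We borrow several other tools. The geometry is Lenz's unit-distance configuration \citep{E60}. The reduction combines the smoothing step of \citet{APU23} with the per-example multiplicative weights of \citet{FMS15}; boosting with statistical queries goes back to \citet{AD93}. The non-robust learner does least squares from noisy moments, as in \citet{STU17}.

\section{Notations and setup}

The domain $X$ is a metric space, $Y=\{0,1\}$, and $\B_r(x)$ is the closed ball of radius $r$ around $x$. For a distribution $P$ on $X\times Y$ we write $P[F]=\Ex_{(x,y)\sim P}F(x,y)$. We assume measurability throughout. The binary and robust losses of a classifier $f$ are
\[
\Lo^{0/1}_P(f)=\Pr_{(x,y)\sim P}[f(x)\ne y],\qquad
\Lo^{r}_P(f)=\Pr_{(x,y)\sim P}[\exists z\in\B_r(x):f(z)\neq y].
\]
The letters $c$ and $C$ denote positive absolute constants, and $\widetilde O$ hides a logarithm of its argument.

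\subsection{Tolerant learning}

\begin{definition}
Let $\cH\subseteq Y^X$, and let $f$ denote the output of a learner, which need not lie in $\cH$. The learner has \emph{error} $\varepsilon$ if $\Ex\,\Lo^{0/1}_P(f)\le\varepsilon$ whenever some $h\in\cH$ has $\Lo^{0/1}_P(h)=0$. It has \emph{tolerant error} $\varepsilon$ if $\Ex\,\Lo^r_P(f)\le\varepsilon$ whenever some $h\in\cH$ has $\Lo_P^{(1+\gamma)r}(h)=0$.
\end{definition}

This is the tolerantly realizable setting of \citet{APU23}, stated in expectation. An $(\varepsilon,\delta)$-PAC guarantee gives expected loss at most $\varepsilon+\delta$, so our lower bounds cover PAC-learners with $\varepsilon=\delta=1/8$.

\subsection{Learning in rounds}

Both kinds of learner may use a public random seed.

\begin{definition}[Statistical query learner \citep{K98}]
In each of $T$ rounds, the learner submits a batch of functions $F:X\times Y\to[0,1]$, chosen using the answers from earlier rounds. For each it receives a number within $\tau$ of $P[F]$. Its guarantee must hold however these numbers are chosen. If it always makes at most $q$ queries in total, its cost is $q/\tau^2$.
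\end{definition}

\begin{definition}[Locally private learner]
Each of $m$ users holds an independent example from $P$. In round $t=1,\dots,T$, user $i$ with example $e$ sends a message $o_{i,t}\sim Q_{i,t}(\cdot\mid e,\Pi_{t-1})$ from a countable set. Here $\Pi_{t-1}$ consists of the seed and all messages of earlier rounds. The output is a function of $\Pi_T$. For $0<\alpha\le1$, the learner is $\alpha$-private if, for all $i$, $t$ and $\Pi_t$, the likelihood
\[
A_{i,t}(e)=\prod_{s\le t}Q_{i,s}(o_{i,s}\mid e,\Pi_{s-1})
\]
satisfies $A_{i,t}(e)\le \exp(\alpha) A_{i,t}(e')$ for all $e,e'$. Its cost is $\alpha^2m$.
\end{definition}

The condition on $A_{i,t}$ is the usual requirement that the whole transcript be $\alpha$-differentially private in each user's example.

\section{Perturb-and-smooth in $T$ rounds}

Let $\mu$ be a measure on $X$ that gives every ball finite positive mass. Suppose $\beta\in(0,1/3]$ satisfies
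\begin{equation}\label{eq:beta}
\mu(\B_{\gamma r}(z))\ \ge\ 3\beta\,\mu(\B_{(1+\gamma)r}(x))\qquad\text{whenever } z\in\B_r(x).
\end{equation}
For any norm on $\reals^d$, Lebesgue measure gives $\beta=\frac13(1+1/\gamma)^{-d}$. For complete metric spaces of doubling dimension $d$ and bounded $\gamma$, one can take $\beta=\frac13(1+1/\gamma)^{-O(d)}$ \citep{APU23}.

Algorithm~\ref{alg} tilts the noise of each example towards the points that earlier rounds misclassified. For $T=1$ it is TPaS.

\begin{algorithm}[h]
\caption{Iterated Perturb and Smooth}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $r$, $\gamma$, $T$, and a one-round learner $\A$ for $\cH$. Set $\lambda=4\beta^{-2/T}$.
\FOR{$t=1$ to $T$}
\STATE Let $\mu_t^{x,y}$ be the distribution on $\B_{(1+\gamma)r}(x)$ with $\mu$-density proportional to $\lambda^{|\{s<t\,:\,h_s(z)\ne y\}|}$.
\STATE Let $P_t$ be the law of $(z,y)$, where $(x,y)\sim P$ and $z\sim\mu_t^{x,y}$.
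\STATE Run $\A$ on $P_t$ to obtain $h_t$.
\ENDFOR
\STATE Let $g$ be the majority vote of $h_1,\dots,h_T$.
\STATE {\bf Output:} $f(z)=$ the $\mu$-majority label of $g$ on $\B_{\gamma r}(z)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In either model, suppose $\A$ has error $\varepsilon\beta^{2/T}/4$. Then Algorithm~\ref{alg} is a $T$-round learner in the same model, with tolerant error $\varepsilon$ and $T$ times the cost of $\A$.
\end{theorem}

\begin{proof}
A query $F$ to $P_t$ is the query $(x,y)\mapsto\Ex_{z\sim\mu_t^{x,y}}F(z,y)$ to $P$. In the private model, each round uses fresh users, who sample $z$ themselves and then follow $\A$. This preserves privacy, and the cost is as stated.

A hypothesis with zero loss on $P$ at radius $(1+\gamma)r$ has zero binary loss on every $P_t$. Hence $\eta_t(x,y)=\Pr_{z\sim\mu_t^{x,y}}[h_t(z)\ne y]$ has expectation at most $\varepsilon/\lambda$, over the run and $(x,y)\sim P$. By Markov's inequality, $\frac1T\sum_t\eta_t(x,y)\le1/\lambda$ with probability at least $1-\varepsilon$. Fix a run and an example for which this holds.

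Let $k_t(z)$ count the hypotheses among $h_1,\dots,h_t$ that disagree with $y$ at $z$, and put $Z_t=\Ex_{z\sim\mu_1^{x,y}}\lambda^{k_t(z)}$. Then $Z_0=1$ and $Z_t=Z_{t-1}(1+(\lambda-1)\eta_t)$, so $Z_T\le2^T$ by the AM--GM inequality. Therefore
\[
\Pr_{z\sim\mu_1^{x,y}}[g(z)\ne y]\le\Pr_{z\sim\mu_1^{x,y}}[k_T(z)\ge T/2]\le 2^T\lambda^{-T/2}=\beta .
\]
For $z\in\B_r(x)$, the ball $\B_{\gamma r}(z)$ lies in $\B_{(1+\gamma)r}(x)$. By \eqref{eq:beta}, $g$ errs on at most a third of it, so $f(z)=y$.
\end{proof}

\section{A matching lower bound}

We treat two norms on $\reals^d$, and define a size parameter $k$ for each:
\begin{equation}\label{eq:k}
k=\begin{cases}
\Big\lfloor\frac{\lfloor d/2\rfloor-1}{2}\log_2\frac1{24\gamma}\Big\rfloor&\text{for $\ell_2$, with $d\ge4$ and $0<\gamma\le1/100$,}\\[4pt]
\lfloor d/2\rfloor&\text{for $\ell_\infty$, with $d\ge2$ and $0<\gamma<1$.}
\end{cases}
\end{equation}
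In both cases $k\ge1$, and in the Euclidean case $k=\Theta(d\log(1/\gamma))$.

\begin{theorem}\label{thm:lower}
Let $\kappa$ and $L$ be positive integers with $\kappa L\le k$. There is a class $\cH$ on $\reals^d$ with $\vc(\cH)\le6$ such that, in both models:
\begin{itemize}
\item for every $\varepsilon\in(0,1)$, there is a one-round learner with error $\varepsilon$ and cost $\widetilde O(L^8/\varepsilon^4)$;
\item for every $T\le L$, every $T$-round learner with tolerant error $1/4$ has cost at least $c\,2^{\kappa\lfloor L/T\rfloor}/T$.
\end{itemize}
The hard distributions lie in a cube of side $8\lceil\gamma^{-1/2}\rceil r$ for $\ell_2$, and of side $16r$ for $\ell_\infty$.
\end{theorem}

By scaling we take $r=1$ from now on, and we write $R=1+\gamma$.

The idea is as follows. A hypothesis is a secret word $p$. A point whose label depends on $p$ carries a word of its own, and the label records where the two words first differ. Non-robust learning is easy because each example shows the one word that matters for it. A ball, however, contains exponentially many words. Robustness will depend on the one closest to $p$, and a user cannot locate it until the learner has found most of $p$.

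\subsection{Three lemmas}

The proofs of these lemmas are in the appendix. Write $\lcp(w,p)$ for the number of initial letters on which the words $w$ and $p$ agree.

\begin{definition}[Prefix class]
Let $\Sigma$ be a countable alphabet. A class $\{h_p\}$, indexed by words $p\in\Sigma^D$, is a \emph{prefix class of depth $D$} if there are a set $W\subseteq X$ and a map $w:W\to\Sigma^D$ such that
\[
h_p(z)=\lcp(w(z),p)\bmod 2\qquad\text{for }z\in W,
\]
and all the hypotheses agree outside $W$.
\end{definition}

\begin{lemma}\label{lem:easy}
A prefix class of depth $D$ has VC-dimension at most $6$. In both models it has a one-round learner with error $\varepsilon$ and cost $\widetilde O(D^8/\varepsilon^4)$.
\end{lemma}

The \emph{lens} of two points $a,a'$ is the set $\B_R(a)\cap\B_R(a')$. We will store one word in each lens of the following configuration.

\begin{lemma}\label{lem:lenz}
For $k$ as in \eqref{eq:k}, there are sets $S_0,S_1\subseteq[-2,2]^d$ of $2^k$ points each such that $\|a_0-a_1\|=2$ for all $(a_0,a_1)\in S_0\times S_1$, and the lenses of these pairs are pairwise disjoint.
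\end{lemma}

The last lemma covers both models. In it, $u_t$ is the information about $p$ that we concede to the learner after round $t$.

\begin{lemma}\label{lem:rounds}
Let $p$ be a random index of a finite family of distributions $P_p$. Let $u_0,\dots,u_T$ be functions of $p$ such that $u_0$ is constant and $u_t$ determines $u_{t-1}$. Put $P_{u_t}=\Ex[P_p\mid u_t]$. Suppose that:
\begin{enumerate}
\item[(a)] for every $1\le t\le T$ and $F:X\times Y\to[0,1]$, we have $\Ex\big[(P_p[F]-P_{u_t}[F])^2\mid u_{t-1}\big]\le1/N$;
\item[(b)] for every classifier $f$, we have $\Ex\big[\Lo^1_{P_p}(f)\mid u_T\big]\ge1/2$.
\end{enumerate}
Then a $T$-round learner whose expected robust loss is at most $1/4$ on every $P_p$ has cost at least $N/4$ in the statistical query model, and at least $cN/T$ in the private model.
\end{lemma}

\subsection{The construction}

{\bf Words.}
Let $n=2\kappa L$. A word is a vector $w=(w_0,\dots,w_n)\in\F_2^{n+1}$, read as $2L$ letters of $\kappa$ bits followed by the one-bit letter $w_n$. Letters are numbered from $1$, and $\lcp$ counts letters. Subscripts refer to bits, and $w_{<j}=(w_0,\dots,w_{j-1})$. For $y\in\{0,1\}$, let $J_y$ be the set of bit positions in the letters $t\le2L$ with $t\equiv y\pmod2$. So $J_0$ and $J_1$ partition $\{0,\dots,n-1\}$, and each has size $\kappa L$.

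A \emph{key} is a vector $\ell=(\ell_0,\dots,\ell_n)\in\F_2^{n+1}$ with $\ell_0=1$. It encodes $w$ as $\ell*w$, where
\[
(\ell*w)_j=\sum_{i\le j}\ell_{j-i}w_i\qquad(0\le j\le n).
\]
Since $\ell_0=1$, two words first differ at the same bit as their encodings do. In particular, encoding is a bijection.

{\bf The class.}
For each of the $2^n$ keys, place a translate of the configuration of Lemma~\ref{lem:lenz} at its own point of the grid $8\mathbb Z^d$. As $R<2$, balls of radius $R$ from different translates are disjoint. We have $2^n\le\gamma^{-d/2}$ for $\ell_2$ and $2^n\le2^d$ for $\ell_\infty$, so everything fits in a cube of the stated size.

In the translate for $\ell$, keep $2^{\kappa L}$ points of $S_y$. Name them $x(\ell,y,a)$ for $a\in\F_2^{J_y}$, and call them \emph{centers of type $y$}. Let $W$ be the union of the lenses of centers of opposite types. To all points in the lens of $x(\ell,0,a_0)$ and $x(\ell,1,a_1)$, assign the unique word $w$ with
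\begin{equation}\label{eq:word}
(\ell*w)|_{J_0}=a_0,\qquad(\ell*w)|_{J_1}=a_1,\qquad(\ell*w)_n=1 .
\end{equation}
Outside $W$, a point has label $1$ if it is within distance $R$ of a center of type $1$, and label $0$ otherwise. This defines a prefix class $\cH=\{h_p:p\in\F_2^{n+1}\}$ of depth $2L+1$.

{\bf The distributions.}
To sample from $P_p$, draw a uniform key $\ell$, set $y=(\ell*p)_n$, and output
\[
\big(x(\ell,y,(\ell*p)|_{J_y}),\ y\big).
\]
An example thus shows every other letter of an encoding of $p$. To decode a letter, one needs all the earlier letters of $p$. The next lemma says that a single query can see only a short way past the known prefix.

\begin{lemma}\label{lem:pointer}
Let $0\le s\le s'\le n$, and suppose that the interval $[s,s')$ contains at least $\nu$ elements of each of $J_0$ and $J_1$. For uniform $p$ and every $F:X\times Y\to[0,1]$,
\[
\Ex\big[(P_p[F]-P_{p_{<s'}}[F])^2\ \big|\ p_{<s}\big]\le2^{-\nu}.
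\]
\end{lemma}

\begin{proof}
Fix $p_{<s}$, so that $(\ell*p)_{<s}$ is a function of $\ell$ alone. Subtract $1/2$ from $F$, which does not change the difference in question. For $y\in\{0,1\}$, put $I_y=(J_y\cap[s,n))\cup\{n\}$. Define $F_y(\ell,a)$, for keys $\ell$ and $a\in\F_2^{I_y}$, as follows. If $a_n\ne y$, it is $0$. Otherwise it is $F(x(\ell,y,a'),y)$, where $a'\in\F_2^{J_y}$ agrees with $\ell*p$ below $s$ and with $a$ from $s$ on. Then
\[
P_p[F]=G_0(p)+G_1(p),\qquad\text{where } G_y(p)=\Ex_\ell F_y\big(\ell,(\ell*p)|_{I_y}\big).
\]
Inner products and norms below refer to uniform $(\ell,a)$. In particular $\|F_y\|^2\le1/8$.

Fix $y$ and write $I=I_y$. For $\xi\in\F_2^I$, let $\chi_{\xi,p}(\ell,a)=(-1)^{\sum_{j\in I}\xi_j(a_j+(\ell*p)_j)}$. The sum of these functions over $\xi$ is $2^{|I|}\ind{a=(\ell*p)|_I}$, so $G_y(p)=\sum_\xi\langle F_y,\chi_{\xi,p}\rangle$.

For $j\in I$, let $\Xi_j$ be the set of $\xi$ whose last nonzero coordinate is $j$. It has $2^{|I\cap[s,j)|}$ elements. For $\xi\in\Xi_j$ we can write $\chi_{\xi,p}=(-1)^{p_j}\phi_{\xi,p_{<j}}$, where $\phi_{\xi,v}$ is $\chi_{\xi,p'}$ for the word $p'$ that consists of $v$ followed by zeros.

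We claim that the functions $\phi_{\xi,v}$, for $j\in I$, $\xi\in\Xi_j$ and $v\in\F_2^j$, are orthonormal. Those with different $\xi$ are orthogonal by averaging over $a$. Now take the same $\xi\in\Xi_j$, and let $v\ne v'$ first differ at bit $i<j$. The product $\phi_{\xi,v}\phi_{\xi,v'}$ is $-1$ raised to the power
\[
\sum_{j':\,\xi_{j'}=1}\ \ \sum_{i\le i'\le\min(j',j-1)}\ell_{j'-i'}(v_{i'}+v'_{i'}).
\]
The bit $\ell_{j-i}$ occurs only in the term $(j',i')=(j,i)$, where its coefficient is $1$. Since $j-i\ge1$, this bit is uniform and independent of the rest of the key. So the product has mean zero, and the claim follows.

Put $b_j(v)=\sum_{\xi\in\Xi_j}\langle F_y,\phi_{\xi,v}\rangle$. We have shown that
\[
G_y(p)=\langle F_y,1\rangle+\sum_{j\in I}(-1)^{p_j}b_j(p_{<j}).
\]
Averaging over the bits of $p$ from $s'$ on deletes exactly the terms with $j\ge s'$. Hence $\Delta_y=G_y-\Ex[G_y\mid p_{<s'}]$ is the sum of those terms. They are uncorrelated, because each sign $(-1)^{p_j}$ is independent of $p_{<j}$. The prefix $p_{<j}$ is uniform over $2^{j-s}$ values, so Cauchy--Schwarz gives
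\[
\Ex\Delta_y^2=\sum_{j\in I,\,j\ge s'}\Ex\, b_j(p_{<j})^2
\le\sum_{j\in I,\,j\ge s'}\frac{2^{|I\cap[s,j)|}}{2^{j-s}}\sum_{\xi\in\Xi_j}\sum_{v\in\F_2^j}\langle F_y,\phi_{\xi,v}\rangle^2 .
\]
For $j\ge s'$, the interval $[s,j)$ contains at least $\nu$ elements of $J_{1-y}$, and these lie outside $I$. So each fraction is at most $2^{-\nu}$, and Bessel's inequality gives $\Ex\Delta_y^2\le2^{-\nu}/8$. Finally, $\Ex(\Delta_0+\Delta_1)^2\le2\Ex\Delta_0^2+2\Ex\Delta_1^2\le2^{-\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:easy} gives the VC-dimension bound and the non-robust learner.

We next check that $\Lo^R_{P_p}(h_p)=0$. Let $(x,y)$ be the example produced by the key $\ell$, and let $z\in\B_R(x)$. If $z\notin W$, then $z$ is not within $R$ of any center of type $1-y$, and its label is $y$. If $z\in W$, then $z$ is within $R$ of some center of type $1-y$, so the unique lens containing $z$ is a lens of $x$. By \eqref{eq:word}, its word $w$ satisfies $(\ell*w)|_{J_y}=(\ell*p)|_{J_y}$. There are two cases.
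\begin{itemize}
\item Suppose $w$ and $p$ first differ at a bit $j<n$. Their encodings differ there too, so $j\notin J_y$. Thus $j$ lies in a letter $t\not\equiv y$, and $\lcp(w,p)=t-1\equiv y\pmod 2$.
\item Suppose $w_{<n}=p_{<n}$. Since $(\ell*w)_n=1$ and $(\ell*p)_n=y$, we have $w_n=p_n$ exactly when $y=1$. Thus $\lcp(w,p)=2L+y$.
\end{itemize}
In both cases $h_p(z)=y$.

Now apply Lemma~\ref{lem:rounds} with $p$ uniform, $\nu=\kappa\lfloor L/T\rfloor$ and $u_t=p_{<2\nu t}$. Each interval $[2\nu(t-1),2\nu t)$ consists of an even number of whole letters, so it contains $\nu$ elements of each $J_y$. Lemma~\ref{lem:pointer} gives condition (a) with $N=2^\nu$.

For condition (b), note that $2\nu T\le n$, so $u_T$ does not include $p_n$. Let $p'$ be $p$ with its last bit flipped. For each key, the examples of $P_p$ and $P_{p'}$ are centers of opposite types in the same translate. They have opposite labels, and their midpoint is at distance $1$ from both. Every classifier $f$ therefore has robust loss $1$ on at least one of them. Hence $\Lo^1_{P_p}(f)+\Lo^1_{P_{p'}}(f)\ge1$, which gives (b).
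\end{proof}

\begin{corollary}\label{cor:tight}
Consider Euclidean perturbations with $d\ge4$ and $\gamma\le1/100$, and let $\Lambda=d\log_2(1/\gamma)$. In either model, let $\mathrm{cost}_T(\cH)$ be the infimum of the costs of $T$-round learners with tolerant error $1/4$.
\begin{enumerate}
\item For each $T\le k$, there is a class with one-round non-robust cost $\widetilde O(T^8/\varepsilon^4)$ and
\[
\frac cT\,2^{c\Lambda/T}\le\mathrm{cost}_T(\cH)\le CT^{C}\,2^{C\Lambda/T}.
\]
\item There is one class with one-round non-robust cost $\widetilde O(\Lambda^8/\varepsilon^4)$ such that, for all $T\le k$,
\[
\frac c\Lambda\,2^{c\Lambda/T}\le\mathrm{cost}_T(\cH)\le\Lambda^{C}\,2^{C\Lambda/T}.
\]
For this class, cost polynomial in $\Lambda$ is attainable if and only if $T=\Omega(\Lambda/\log\Lambda)$.
\end{enumerate}
For $\ell_\infty$ and fixed $\gamma\in(0,1)$, the same holds with $\Lambda=d$ and constants depending on $\gamma$.
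\end{corollary}

\begin{proof}
In Theorem~\ref{thm:lower}, take $(\kappa,L)=(\lfloor k/T\rfloor,T)$ for the first part and $(\kappa,L)=(1,k)$ for the second. Both give the exponent $\lfloor k/T\rfloor\ge k/(2T)$. For the upper bounds, use the learner of Lemma~\ref{lem:easy} in Theorem~\ref{thm:upper}, with error $\beta^{2/T}/16$, and note that $\log(1/\beta)=O(\Lambda)$.
\end{proof}

{\bf Without tolerance the cost can be infinite.}
Fix $T$ and take Euclidean $\reals^4$. Carry out the construction with $L=T$ for a sequence $\gamma_i\to0$, so that $\kappa_i\to\infty$, and place the instances in disjoint cubes. Over the alphabet of all finite bit strings they form one prefix class of depth $2T+1$. It has a one-round non-robust learner of cost $\widetilde O(T^8/\varepsilon^4)$. Every hard distribution remains realizable at radius $1$, and Lemma~\ref{lem:rounds} applies with $N=2^{\kappa_i}$ for every $i$. So for $\gamma=0$, no $T$-round learner of finite cost achieves robust error $1/4$.

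\section{One round in an arbitrary norm}

Lemma~\ref{lem:lenz} uses the geometry of $\ell_2$ or $\ell_\infty$. Against a single round it is enough to have one ball with many neighbors, and every norm provides this. We use a theorem of \citet{ABV98}: if $v,v'$ are independent and uniform in the unit ball of a $d$-dimensional normed space, and $0<R<\sqrt2$, then
\[
\Pr[\|v-v'\|\le R]\le\delta_R:=\big(R^2(4-R^2)/4\big)^{d/2}.
\]

\begin{theorem}\label{thm:norm}
For every norm on $\reals^d$ and every $0<\gamma<\sqrt2-1$, there is a prefix class of depth $2$ for which every one-round learner with tolerant error $1/4$ has cost at least $c/\delta_{1+\gamma}$, in both models. For the Euclidean norm, the bound can be replaced by $c\,(12\gamma)^{-(d-1)/2}$.
\end{theorem}

\begin{proof}
We first find many points $v_a$ in the unit ball such that the lenses of the pairs $(0,2v_a)$ are disjoint. It suffices that $\|v_a-v_{a'}\|>R$ for $a\neq a'$. Draw $\lceil1/\delta_R\rceil$ uniform points and delete one from each pair at distance at most $R$. In expectation at least half remain. In the Euclidean case, Appendix~\ref{app:geometry} gives at least $(12\gamma)^{-(d-1)/2}$ points with disjoint lenses. Two antipodal unit vectors always work. Losing a factor of at most two, we may therefore index the points by a field $\F_M$, where $M\ge2$ is a power of two.

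For each affine map $\varphi:\F_M\to\F_M$, take a copy of this configuration, far from the other copies. Call the copy of $0$ its \emph{hub} and the copy of $2v_a$ its \emph{leaf} $a$. The lens of the hub and leaf $a$ carries the word $(a,\varphi(a))$. Outside the lenses, the label is $1$ within distance $R$ of a leaf, and $0$ elsewhere. This defines a prefix class indexed by $p=(p_1,p_2)\in\F_M^2$.

If $\varphi(p_1)=p_2$, then $h_p=0$ on the $R$-ball around the hub. Otherwise $h_p=1$ on the $R$-ball around leaf $p_1$. Let $P_p$ be the equal mixture of two distributions: the hub of a uniform $\varphi$ with $\varphi(p_1)=p_2$, labeled $0$; and leaf $p_1$ of a uniform $\varphi$ with $\varphi(p_1)\ne p_2$, labeled $1$. Then $\Lo^R_{P_p}(h_p)=0$.

Apply Lemma~\ref{lem:rounds} with $p$ uniform, $T=1$ and $u_1=p_1$. After averaging over $p_2$, the map $\varphi$ is uniform in both halves of the mixture. The unit balls around a hub and any of its leaves intersect, so (b) holds.

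For (a), write $P_p[F]-P_{p_1}[F]=(\Delta_0+\Delta_1)/2$, with one term for each half. In the leaf half, fixing $p_2$ conditions $\varphi$ on an event of probability $1-1/M$, so $|\Delta_1|\le1/M$. In the hub half, let $G(\varphi)$ be the value of $F$ on the labeled hub of $\varphi$, minus its mean over $\varphi$. Then $\Delta_0=\frac1M\sum_{\varphi:\varphi(p_1)=p_2}G(\varphi)$. Two affine maps agree at $M\ind{\varphi=\varphi'}+1-\ind{\text{equal slopes}}$ points. Since $\sum_\varphi G(\varphi)=0$,
\[
\Ex\Delta_0^2=\frac1{M^4}\Big(M\sum_\varphi G(\varphi)^2-\sum_{s\in\F_M}\Big(\sum_{\varphi\text{ of slope }s}G(\varphi)\Big)^2\Big)\le\frac1{4M}.
\]
So (a) holds with $N=M$.
\end{proof}

\paragraph{Discussion.}
The lower bounds come entirely from the restricted access. In the main construction, any two examples with opposite labels determine $p$ bit by bit. A learner that cannot read them side by side has to pass information between the two groups of users, one round at a time.

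Several questions remain. The constants in the exponents of Corollary~\ref{cor:tight} do not match. For $\ell_\infty$, we have not determined the dependence on $\gamma$ as $\gamma\to0$. Our constructions need small tolerance, and we do not know how many rounds are required when $\gamma\ge1$.

\appendix

\section{Proof of Lemma~\ref{lem:easy}}

{\bf VC-dimension.}
A shattered set must lie in $W$. Take $t$ points of $W$ and a hypothesis $h_p$. Among the $t$ words, let $w^*$ maximize $j=\lcp(w^*,p)$. Each of the words $w$ then has $\lcp(w,p)=\min\{\lcp(w,w^*),j\}$. So the labeling is determined by $w^*$, by the set of words with $\lcp(w,w^*)\ge j$, and by the parity of $j$. Given $w^*$, that set is one of at most $t$ nested nonempty sets. Hence there are at most $2t^2$ labelings, and $2\cdot7^2<2^7$.

{\bf The learner.}
Let $K=\lceil8D/\varepsilon\rceil$. For $1\le t\le D$ and $1\le i\le K$, use the seed to give every string of $t$ letters an independent uniform sign. Write $\sigma_{t,i}(w)$ for the sign of the first $t$ letters of $w$. Define features $\psi_{t,i}(z)=\sigma_{t,i}(w(z))$ on $W$, and $\psi(z)=0$ elsewhere.

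Suppose $h_p$ has zero binary loss on $P$. The vector $\theta^*_{t,i}=(-1)^{t+1}\sigma_{t,i}(p)/K$ has $\|\theta^*\|_1=D$. For $z\in W$, the terms of $\langle\theta^*,\psi(z)\rangle$ with $t\le\lcp(w(z),p)$ sum to $h_p(z)$. The other terms are independent uniform signs divided by $K$. Hence the square loss
\[
\Phi(\theta)=\Ex_{(z,y)\sim P}\big[\ind{z\in W}(\langle\theta,\psi(z)\rangle-y)^2\big]
\]
satisfies $\Ex\Phi(\theta^*)\le D/K$, where the expectation is over the seed.

Up to a constant that does not depend on $\theta$, the loss $\Phi(\theta)$ equals $\theta^\top P[\psi\psi^\top]\theta-2\theta^\top P[y\psi]$. In one round, the learner estimates the $q=O(D^4/\varepsilon^2)$ entries of these two moments. Let $\eta$ be the largest estimation error. On the ball $\|\theta\|_1\le D$, the estimated quadratic is accurate to within $3D^2\eta$. So its minimizer $\hat\theta$ over this ball has $\Phi(\hat\theta)\le\Phi(\theta^*)+6D^2\eta$.

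The learner predicts $\ind{\langle\hat\theta,\psi(z)\rangle\ge1/2}$ on $W$ and the known label elsewhere. Its binary loss is at most $4\Phi(\hat\theta)$. The expected loss is thus at most $4D/K+24D^2\Ex\eta$, which is at most $\varepsilon$ once $\Ex\eta\le\varepsilon/(48D^2)$.

With statistical queries, precision $\tau=\varepsilon/(96D^2)$ suffices after rescaling $[-1,1]$ to $[0,1]$. The cost is $O(D^8/\varepsilon^4)$. In the private model, assign $m_0$ users to each entry. A user whose value is $v\in[-1,1]$ sends a random sign with mean $v\tanh(\alpha/2)$, which is $\alpha$-private. For the rescaled averages, Hoeffding's inequality gives $\Ex\eta=O\big(\sqrt{\log(2q)/(\alpha^2m_0)}\big)$. So cost $\alpha^2qm_0=\widetilde O(D^8/\varepsilon^4)$ suffices. \qed

\section{Proof of Lemma~\ref{lem:lenz}}\label{app:geometry}

Let $d'=\lfloor d/2\rfloor$. We use two disjoint groups of $d'$ coordinates, and set any remaining coordinate to zero.

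For $\ell_\infty$, take $S_0=\{-2,2\}^{d'}\times\{0\}$ and $S_1=\{0\}\times\{-2,2\}^{d'}$. All cross distances equal $2$. Since $R<2$, a point in the lens of $(a_0,a_1)$ has the signs of $a_0$ in the first group and those of $a_1$ in the second. So the lenses are disjoint.

For $\ell_2$, put $\rho=\sqrt{3\gamma}\ge\sqrt{R^2-1}$. We use two facts.
\begin{itemize}
\item By the parallelogram law, the lens of two points at distance $2$ lies within distance $\rho$ of their midpoint.
\item A sphere of radius $b$ in $\reals^j$ contains at least $(b/\Delta)^{j-1}$ points at pairwise distances greater than $\Delta$. Indeed, a maximal such set in the $(j-1)$-dimensional ball of radius $b$ has this many points by a volume comparison. Lifting it to the upper hemisphere does not decrease distances.
\end{itemize}
In each group of coordinates, choose points on the sphere of radius $\sqrt2$ at pairwise distances greater than $4\rho$. There are at least $(24\gamma)^{-(d'-1)/2}\ge2^k$ of them, and we keep $2^k$ to form $S_0$ and $S_1$. By orthogonality, all cross distances equal $2$, and the midpoints of distinct pairs are more than $2\rho$ apart. So the lenses are disjoint. \qed

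\medskip
The same two facts give the Euclidean configuration for Theorem~\ref{thm:norm}. There are at least $(12\gamma)^{-(d-1)/2}$ unit vectors $v_a$ at pairwise distances greater than $2\rho$, and the lens of $(0,2v_a)$ lies within $\rho$ of $v_a$.

\section{Proof of Lemma~\ref{lem:rounds}}

In each model we define an \emph{ideal run}, in which round $t$ uses $P_{u_t}$ in place of $P_p$. The first $t$ rounds of an ideal run are conditionally independent of $p$ given $u_t$. This has two consequences. Condition (a) applies to any function chosen from the history before round $t$. Also, by (b), the ideal output has expected robust loss at least $1/2$. So if the learner meets its guarantee, the real and ideal runs must be at total variation distance at least $1/4$, on average over $p$.

\subsection{Statistical queries}

The ideal run answers a query $F$ in round $t$ by $P_{u_t}[F]$. By (a) and Markov's inequality, this is more than $\tau$ from $P_p[F]$ with conditional probability at most $1/(N\tau^2)$. In the real run, give the ideal answer when it is within $\tau$ of $P_p[F]$, and the exact answer otherwise. These answers are valid, and the two runs coincide except with probability $q/(N\tau^2)$. Hence $q/\tau^2\ge N/4$.

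\subsection{Local privacy}

Fix the seed. When the examples are drawn from $P$, a transcript $\Pi_t$ has probability $\prod_iP[A_{i,t}]$. So, given $\Pi_{t-1}$, the messages of round $t$ are independent, and user $i$ sends $o$ with probability
\[
\pi^P(o)=\frac{P[A_{i,t-1}\,Q_{i,t}(o\mid\cdot,\Pi_{t-1})]}{P[A_{i,t-1}]}.
\]
By privacy, each likelihood is either positive for all examples or zero for all. The support of $\pi^P$ therefore does not depend on $P$. The real run uses $P=P_p$ in this formula, and the ideal run uses $P=P_{u_t}$ in round $t$.

Fix $i$, $t$, $\Pi_{t-1}$ and a reference example $e_0$, and put $\pi(o)=Q_{i,t}(o\mid e_0,\Pi_{t-1})$. For $o$ in the support of $\pi$, let $b_o$ and $a$ be the functions integrated in the numerator and the denominator above, each divided by its value at $e_0$. They take values in $[\mathrm e^{-\alpha},\mathrm e^\alpha]$, and
\[
\pi^P(o)=\pi(o)\,\frac{P[b_o]}{P[a]}\ \ge\ \mathrm e^{-2\alpha}\pi(o).
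\]
Write $\Delta g=P_p[g]-P_{u_t}[g]$. The ratios $P[b_o]/P[a]$ for the two choices of $P$ differ by at most $\mathrm e^{3\alpha}(|\Delta b_o|+|\Delta a|)$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives
\[
\mathrm{KL}\big(\pi^{P_{u_t}}\,\big\|\,\pi^{P_p}\big)\le2\mathrm e^{8\alpha}\sum_o\pi(o)\big((\Delta b_o)^2+(\Delta a)^2\big).
\]
The distribution $\pi$ and the functions $a$ and $b_o$ are determined by $\Pi_{t-1}$. The functions take values in an interval of length $2\sinh\alpha$. By (a), the expectation of the right side in the ideal run is at most
\[
16\,\mathrm e^{8\alpha}\sinh^2(\alpha)/N\le C\alpha^2/N .
\]
By the chain rule over users and rounds, the divergence of the ideal transcript from the real one is at most $CmT\alpha^2/N$, on average over $p$ and the seed. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $\sqrt{CmT\alpha^2/(2N)}$. This must be at least $1/4$, so $\alpha^2m\ge N/(8CT)$. \qed

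\end{document}
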